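\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{A Short Proof that Mazes Have Optimal Interpretable Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazes are a setting in which interpretability provably costs nothing. Mansour, Moshkovitz and Rudin showed that a maze with $k$ obstacles in $d$ dimensions has an optimal policy given by a shallow decision tree with linear tests. Their proof builds an auxiliary Markov decision process and relates it to the maze by two inductions. We replace all of this with one substitution in a shortest path. The resulting depth is at most $d\lceil\log_2(4k+5)\rceil+2^d$, and $2^d$ becomes $2^n$ for starting states with at most $n$ non-zero coordinates. The factor $d$ in front of the logarithm is present in the original proof but hidden in the original statement, and we show that it cannot be lowered below $d-1$.
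\end{abstract}

\section{Introduction}

Must a policy that people can read perform worse than one they cannot? For most reinforcement learning tasks the answer is unknown. \citet{mmr} settled the question for mazes, where an agent walks on $\Z^d$ towards a goal while avoiding $k$ boxes. Although there are infinitely many states, a few linear tests always suffice to select an optimal action. This paper gives a short, self-contained proof of their theorem.

\begin{theorem}[main theorem, informal]
A maze with $k$ obstacles in $d$ dimensions has an optimal decision-tree policy that makes $O(\log k)$ tests per coordinate and then at most $2^d$ further tests. For starting states with at most $n$ non-zero coordinates, $2^n$ further tests suffice.
\end{theorem}

The sides of the obstacles cut space into a grid of cells. The difficulty of the theorem is to show that an agent loses nothing by first walking straight to a suitable corner of its cell. The original proof defines a second Markov decision process (MDP) on the corners. A forward induction along a trajectory shows that the two MDPs have equal values at the corners. A backward induction, for a statement strengthened to allow any corner as the goal, then handles the other states.

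We instead take any shortest path $x^0,\dots,x^T$, let $\tau_i$ be the first time at which its $i$th coordinate takes a grid value, and put
\[
y^t_i=x_i^{\max(t,\tau_i)}.
\]
The sequence $y$ starts at a corner, avoids the obstacles, and omits enough steps to pay for the walk to that corner.

\subsection*{Summary of Contribution}
\begin{itemize}
\item \textbf{A simpler proof.} Section~\ref{sec:proof} contains the entire proof. The substitution above replaces the auxiliary MDP, the notion of adjacent corners, and both inductions. The reduction to a finite planning problem is no longer an ingredient; it follows afterwards (Appendix~\ref{app:alg}).
\item \textbf{The dependence on $d$.} The bound of \citet{mmr} is written $O(\log k+2^d)$, while its proof gives $O(d\log k+2^d)$. We prove the latter with explicit constants. A separate example shows that the best coefficient of $\log_2 k$ is at least $d-1$, so the former is false if read with an absolute constant (Appendix~\ref{app:lower}).
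\end{itemize}

\subsection*{Related Work}

\paragraph{Interpretable policies.}
The theorem, and the only earlier proof of it that we know, are due to \citet{mmr}. We keep their surfaces and corners, their two-stage tree, and their device of adding $0$ to the grid to exploit sparsity. Our two lemmas are versions of theirs, proved here from scratch; the simplification lies mainly in the proof of Lemma~\ref{lem:corner}. In other directions, \citet{shabadi} bound the size of programmatic policies in gridworlds, and \citet{andriushchenko} synthesize small decision trees for a given MDP.

\paragraph{Rectilinear paths.}
Sliding a rectilinear network onto the grid spanned by the input is a classical idea of \citet{hanan}, extended to all dimensions by \citet{snyder}. For planar paths among barriers, the reduction to a finite network and the use of cell corners go back to \citet{larsonli} and \citet{larsonsadiq}. Our substitution belongs to this tradition: it performs all the necessary slides at once.

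\paragraph{Linear decision trees.}
Our lower bound uses the convexity of the set of inputs reaching a leaf, a standard method \citep{dobkin}. General point-location results, such as those of \citet{meiser} and \citet{klm}, are relevant only to a remark in Section~\ref{sec:conclusion}.

\section{Setup and Problem Formulation}

\subsection{Maze Definition}
A \emph{$(k,d)$-maze} consists of a goal $g\in\Z^d$ and $k$ open boxes
\[
\cO^j=\{x\in\R^d: a^j_i<x_i<b^j_i\text{ for all }i\},\qquad j=1,\dots,k,
\]
called \emph{obstacles}, whose union is $\cO$. Rounding each $a^j_i$ down and each $b^j_i$ up does not change the integer points of a box, so we take these numbers to be integers. The states are the points of $\Z^d$, and a state is \emph{free} if it is outside $\cO$. An action $(i,\pm1)$ adds $\pm1$ to coordinate $i$, unless the result lies in $\cO$, in which case the agent does not move. Every action costs $1$ until the agent reaches $g$, where the episode ends.

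We may assume that $g$ is free, since otherwise no other state can reach it. Starting states are also taken to be free; Appendix~\ref{app:inside} removes this convention. A \emph{path} is a sequence of free states joined by unit steps. The optimal cost $V(s)$ from a free state $s$ is the length of a shortest path from $s$ to $g$, or $\infty$ if there is none.

\subsection{Interpretable Policy}
An \emph{interpretable policy} is a binary tree with a linear test $\langle w,s\rangle\le\theta$ at each inner node and an action at each leaf. Its \emph{complexity} is its depth. It is \emph{optimal from $s$} if its episode from $s$ costs $V(s)$, and \emph{optimal} if this holds for all starting states. For optimality it suffices to take the first step of a shortest path at every free state with $0<V(s)<\infty$.

\subsection{Main Theorem}

\begin{theorem}[main theorem, formal]\label{thm:main}
Let $D=d\lceil\log_2(4k+5)\rceil$. Every $(k,d)$-maze has an optimal interpretable policy of complexity at most $D+2^d$. For every $n\ge0$, it also has an interpretable policy of complexity at most $D+2^n$ that is optimal from all starting states with at most $n$ non-zero coordinates.
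\end{theorem}

These are the bounds that \citet{mmr} write as $O(\log k+2^d)$ and $O(\log k+2^n)$. In both, the term $\log k$ stands for a search of depth $O(d\log k)$, as the end of their Appendix~B makes explicit.

\section{Gentle Start: An Example with $d=2$}

Take $g=(0,0)$ and the single obstacle $\{2<x_1<5,\ 0<x_2<2\}$. The grid values are $0,2,5$ in the first coordinate and $0,2$ in the second. The row $x^t$ below is a shortest path from $s=(4,4)$.
\[
\begin{array}{c|ccccccccc}
t&0&1&2&3&4&5&6&7&8\\\hline
x^t&(4,4)&(3,4)&(3,3)&(\mathbf{2},3)&(1,3)&(1,\mathbf{2})&(0,2)&(0,1)&(0,0)\\
y^t&(2,2)&(2,2)&(2,2)&(2,2)&(1,2)&(1,2)&(0,2)&(0,1)&(0,0)
\end{array}
\]
The first grid value taken by each coordinate is in bold. Copying these values backwards in time produces the row $y^t$, which leads from the corner $(2,2)$ to the goal in four moves. The other four moves of $x$ have disappeared, and four moves are just what the agent needs to get from $s$ to $(2,2)$. So it is optimal to head for this corner, although the path $x$ never visits it.

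\section{Building an Optimal Interpretable Policy}\label{sec:proof}

\subsection{Cells, Surfaces and Corners}
For each coordinate $i$, let
\[
L^i=\{0,g_i\}\cup\{a^j_i,b^j_i:1\le j\le k\}.
\]
This list partitions $\R$ into at most $4k+5$ \emph{pieces}: its own points, and the open intervals and rays that remain. A \emph{cell} is a product of $d$ pieces, one for each coordinate. The \emph{surface} $S(s)$ of a state $s$ is the closure of its cell. The \emph{corners} of $s$, or of its cell, are the points of
\[
\cC(s)=S(s)\cap(L^1\times\dots\times L^d).
\]
Call coordinate $i$ of $s$ \emph{loose} if $s_i\notin L^i$. A state with $m$ loose coordinates has between $1$ and $2^m$ corners.

\begin{lemma}\label{lem:free}
If $s$ is free, then $S(s)$ is disjoint from $\cO$.
\end{lemma}
\begin{proof}
The set $\cO$ is a union of cells, so it misses the cell of $s$. Being open, it misses the closure too.
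\end{proof}

\subsection{The Existence of an Optimal Corner}

\begin{lemma}\label{lem:corner}
For every free state $s$,
\[
V(s)=\min_{c\in\cC(s)}\bigl(\|s-c\|_1+V(c)\bigr).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:free}, the agent can walk inside the box $S(s)$ to any corner $c$ in $\|s-c\|_1$ steps. This proves ``$\le$''.

For ``$\ge$'', we may assume $T=V(s)<\infty$. Take a shortest path $s=x^0,\dots,x^T=g$. Let $\tau_i$ be the first time $t$ with $x_i^t\in L^i$, which exists because $g_i\in L^i$. Define
\[
c_i=x_i^{\tau_i},\qquad y_i^t=x_i^{\max(t,\tau_i)},
\]
so that $y^0=c$ and $y^T=g$.

A unit step cannot jump over a point of $L^i$. Hence, for $t<\tau_i$, the number $y_i^t=c_i$ is an endpoint of the piece containing $x_i^t$. For $t\ge\tau_i$ we have $y_i^t=x_i^t$. Thus $y^t\in S(x^t)$ for all $t$. It follows that $c\in\cC(s)$ and, by Lemma~\ref{lem:free}, that every $y^t$ is free.

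If the step from $x^t$ to $x^{t+1}$ changes coordinate $i$, then $y$ stands still when $t<\tau_i$ and makes the same step otherwise. The omitted steps in coordinate $i$ carry it from $s_i$ to $c_i$, so there are at least $|s_i-c_i|$ of them. Therefore $V(c)\le T-\|s-c\|_1$.
\end{proof}

\subsection{The Decision Tree}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: find the cell.} In each coordinate, a binary search locates $s_i$ among at most $4k+5$ pieces. This identifies the cell of $s$ in at most $D$ tests.

\emph{Step 2: find the best corner.} If the cell has no free state with $0<V(s)<\infty$, output any action. Otherwise, let $m$ be its number of loose coordinates. If $m=0$, the cell is a single state, and we output an optimal action for that state.

If $m\ge1$, consider the functions $f_c(s)=\|s-c\|_1+V(c)$ for the corners $c$ with $V(c)<\infty$. Each is affine on the cell, because the sign of each $c_i-s_i$ is constant there. Comparing each function in turn with the best one so far finds a minimizing corner $c$ in at most $2^m-1$ linear tests. Output the action that moves the first loose coordinate towards $c$. By Lemmas~\ref{lem:free} and~\ref{lem:corner}, this step begins a shortest path to $g$. The policy is therefore optimal, and its depth is at most $D+2^d-1$.

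\emph{Sparse starting states.} Since $0\in L^i$ for all $i$, a state with at most $n$ non-zero coordinates has $m\le n$. Along an episode that reaches $g$, our policy moves a loose coordinate whenever there is one, so $m$ can increase only from $0$ to $1$. Such an episode never enters a cell with $m>\max(n,1)$. Replacing the subtrees of those cells by arbitrary leaves gives depth at most $D+2^{\max(n,1)}-1\le D+2^n$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}
On each free cell the optimal cost is a minimum of at most $2^d$ affine functions, and one substitution in a shortest path shows why. The tree finds the cell and evaluates this minimum.

The cost of the first step is essentially unavoidable (Appendix~\ref{app:lower}), but the second step can be shortened with heavier tools. By Theorem~1.1 of \citet{klm}, the signs of any $M$ linear forms on $\R^r$ can be determined by a linear decision tree of depth $O(r^4\log r\log M)$. Applying this to the at most $4^d$ differences $f_c-f_{c'}$, with $r=d+1$, gives total depth $O(d\log k+d^5\log d)$ for $k,d\ge2$. We do not know whether $O(d\log k)$ always suffices.

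\appendix

\section{Algorithms}\label{app:alg}
The proof of Theorem~\ref{thm:main} uses none of the appendices. This one recovers the algorithmic observations of \citet{mmr} from Lemma~\ref{lem:corner}.

Let $G$ be the graph on the free points of $L^1\times\dots\times L^d$ defined as follows. Two points are joined if they differ in just one coordinate $i$, their values there are consecutive in $L^i$, and all states between them are free. The weight of an edge is its length.

\begin{claim}
For every vertex $c$ of $G$, the distance from $c$ to $g$ in $G$ is $V(c)$.
\end{claim}
\begin{proof}
Paths in $G$ give paths in the maze, so the distance is at least $V(c)$. Conversely, suppose $0<V(c)<\infty$, and let $s$ follow $c$ on a shortest path. Lemma~\ref{lem:corner} gives $c'\in\cC(s)$ with $V(s)=\|s-c'\|_1+V(c')$. Since $V(c')<V(c)$, we have $c'\ne c$, so $c'$ is the next grid point after $c$ in the direction of $s$. By Lemma~\ref{lem:free} it is a neighbor of $c$ in $G$, and $V(c)=\|c-c'\|_1+V(c')$. Repeating this from $c'$ reaches $g$ with total weight $V(c)$.
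\end{proof}

The graph has at most $(2k+2)^d$ vertices, each of degree at most $2d$. One run of Dijkstra's algorithm on it supplies all the corner values and actions needed by the tree.

To run the agent, store at each leaf its chosen corner and its loose coordinates, and at each vertex of $G$ its successor on a shortest path. After one traversal of the tree, the agent walks to the stored corner and then follows the successors, using $O(1)$ operations per action.

\section{The Factor $d$ is Necessary}\label{app:lower}

\begin{theorem}
For all $d\ge2$ and $N\ge1$, there is a $(k,d)$-maze with $k\le3N(d-1)$ in which every optimal interpretable policy has depth at least $(d-1)\log_2N$.
\end{theorem}
\begin{proof}
Write states as $(u,h)\in\Z^{d-1}\times\Z$, call $h$ the height, and let $g$ be the origin. Put $I=\{3,4,\dots,4N+1\}$. For each $i\le d-1$ and each $t\in I$ not divisible by $4$, place an obstacle whose integer points are the states $(u,h)$ with
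\[
u\in I^{d-1},\qquad u_i=t,\qquad
h\in\begin{cases}\{1,2\}&\text{if $t$ is odd},\\ \{1\}&\text{if $t$ is even}.\end{cases}
\]
There are $(3N-1)(d-1)$ obstacles. Let
\[
E=\{4,6,\dots,4N\}^{d-1},\qquad H=\{4,8,\dots,4N\}^{d-1}.
\]
For $u\in E$, the state $(u,2)$ is free and all horizontal moves from it are blocked. The state $(u,1)$ below it is free exactly when $u\in H$. Heights $0$ and $3$ are entirely free, so every such $(u,2)$ can reach the goal.

If $u\in E\setminus H$, an optimal policy must go up at $(u,2)$, since no other action moves the agent. If $u\in H$, it must go down: this achieves cost $\|u\|_1+2$, whereas going up costs at least $\|u\|_1+4$.

Take distinct $p,q\in H$ and write $q-p=2^rw$, where $w$ is an integer vector with an odd coordinate. Then $r\ge2$, so $p+2w$ lies on the segment from $p$ to $q$ and belongs to $E\setminus H$. The inputs reaching a leaf form a convex set. If $(p,2)$ and $(q,2)$ reached the same leaf, then so would $(p+2w,2)$, which needs the opposite action. The tree therefore has at least $|H|=N^{d-1}$ leaves.
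\end{proof}

Letting $N$ grow with $d$ fixed shows that the coefficient of $\log_2k$ must be at least $d-1$. For $N=2^{2^d}$, the depth is at least $(d-1)2^d$ while $\log_2k+2^d=O(2^d)$, so no absolute constant works in the bound $O(\log k+2^d)$. Allowing three-way tests changes only the base of the logarithm.

The sparse bound must also depend on $d$, even for $n=1$ and fixed $k$. If the goal is the origin and the obstacles are far away, the $2d$ neighbors of the goal need $2d$ different actions.

\section{Starting Inside an Obstacle}\label{app:inside}
The transition rule also makes sense for an agent placed inside an obstacle: it either steps directly to a free state or stays where it is. Both parts of Theorem~\ref{thm:main} extend to these starting states, with $D+d$ in place of $D$.

Add all the numbers $a_i^j+1$ and $b_i^j-1$ to $L^i$. This costs at most one more test per coordinate and does not affect the proofs of the lemmas. Let $s$ be a state in a cell $P\subseteq\cO$, and call a unit step $e$ an \emph{exit} if $s+e$ is free. An exit changes some coordinate $i$ from $a_i^j+1$ to $a_i^j$, or from $b_i^j-1$ to $b_i^j$, and both values are now in $L^i$. Hence $P+e$ is a cell disjoint from $\cO$, with corners $\cC(s)+e$. In particular, the set $X$ of exits depends only on $P$. By Lemma~\ref{lem:corner}, the optimal cost from $s$ is
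\[
1+\min_{e\in X}V(s+e)=1+\min_{c\in\cC(s)}\Bigl(\|s-c\|_1+\min_{e\in X}V(c+e)\Bigr),
\]
where an empty minimum is $\infty$. If this cost is infinite, any action will do. Otherwise, make the comparisons of Step~2 with $\min_{e\in X}V(c+e)$ in place of $V(c)$, and output an exit attaining this minimum for the winning corner. An exit preserves the number of loose coordinates, so the argument for sparse starting states still applies.

\end{document}
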